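\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[Optimal Stabilization with Small Noise]{Optimal Stabilization with Small Noise: Sharp Entropy Decay Rates for Non-Convex Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

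\begin{abstract}
Huang, Kalise and Kouhkouh minimize a non-convex function by following the gradient of the value function of a control problem with discount $\lambda$. They obtain exponential convergence when the objective dominates $K$ times the value function, for some $K>\lambda$. We ask what becomes of this rate under noise of small intensity $\eps$, and we compute the leading term of the log-Sobolev constant of the optimally controlled diffusion on a torus. (i) For a continuous objective with one non-degenerate global minimizer, it tends to $2(K-\lambda)$, with $K$ the best possible constant. (ii) For a connected manifold of minimizers and $\lambda=\mu\sqrt\eps$, the same formula holds with a factor $\sqrt\eps$, for a second control problem posed on that manifold with objective $\tr\sqrt{D^2f}$. No discount gives a better order. (iii) For finitely many minimizers and $\lambda=\mu\eps$, an explicit discrete version holds with a factor $\eps$. In the last two cases the flattest minimizer is assumed to be unique, and for small $\mu$ the diffusion finds it in time polynomial in $1/\eps$.
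\end{abstract}

\subjclass[2020]{90C26, 49L12, 93E20, 39B62, 81Q20}
\keywords{Global optimization, Hamilton--Jacobi--Bellman equation, logarithmic Sobolev inequality, Polyak--\L{}ojasiewicz inequality, flat minima}
\maketitle

\section{Introduction}

Let $f$ be a continuous, non-convex function on a flat torus $\mathbb T^n$, which stands for a bounded search region, and consider the problem
\[
\min_{x\in\mathbb T^n} f(x).
\]
We normalize $\min f=0$ and write $\M=\{f=0\}$. The usual way to free gradient descent from local minima is to add noise. This is expensive: at temperature $\eps$, one spurious well makes the relaxation time exponentially large in $1/\eps$ \cite{HKS,MS}.

\subsection*{Optimal stabilization in the presence of noise}
Huang, Kalise and Kouhkouh \cite{HKK} avoid local minima in another way. They use the gradient flow of the value function
\[
u_\lambda(x)=\inf_{y(0)=x}\int_0^\infty\Big(\frac12|\dot y|^2+f(y)\Big)e^{-\lambda t}\dd t,
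\]
which is the viscosity solution of $\lambda u_\lambda+\frac12|Du_\lambda|^2=f$ and vanishes exactly on $\M$. Their central hypothesis, Assumption (B), is that $Ku_\lambda\le f$ for some $K>\lambda$. The best constant in this inequality is
\begin{equation}\label{K}
K_\lambda(f):=\inf_{x\notin\M}\frac{f(x)}{u_\lambda(x)}\ \ge\lambda .
\end{equation}
Thus $K_\lambda(f)-\lambda$ is the Polyak--\L{}ojasiewicz (PL) constant of $u_\lambda$. When it is positive, $u_\lambda$ decays exponentially along optimal trajectories.

Suppose now that the state is perturbed by noise $\sqrt{2\eps}\dd B_t$ and that the expected cost is minimized. The value function $u=u_{\lambda,\eps}$ and the optimal process satisfy
\begin{equation}\label{HJB}
\lambda u-\eps\Delta u+\frac12|Du|^2=f,\qquad \mathrm dY_t=-Du(Y_t)\dd t+\sqrt{2\eps}\dd B_t .
\end{equation}
The invariant probability measure is $\pi=Z^{-1}e^{-u/\eps}\dd x$. Let $\rho(\lambda,\eps)$ be the largest constant in the logarithmic Sobolev inequality
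\begin{equation}\label{LSI}
\rho\,\Ent_\pi(g^2)\le\cE(g):=4\eps\int|Dg|^2\dd\pi,\qquad g\in H^1,
\end{equation}
where $\Ent_\pi(g^2)=\int g^2\log\big(g^2/\int g^2\dd\pi\big)\dd\pi$. Equivalently \cite{BGL}, $\rho$ is the best exponent in the decay of relative entropy,
\[
H(\mathrm{Law}(Y_t)\,|\,\pi)\le e^{-\rho t}H(\mathrm{Law}(Y_0)\,|\,\pi).
\]
Our question is the following. \emph{Does the constant in Assumption \textup{(B)} still govern the dynamics when the noise is small but positive, and if it does not, what replaces it?}

\subsection*{Main results: sharp rates without metastability}
The answer depends on the geometry of $\M$. We call
\[
W(z):=\tr\sqrt{D^2f(z)},\qquad z\in\M,
\]
the \emph{sharpness} of a minimizer, and set $W_*=\min_\M W$. Under the non-degeneracy assumptions stated below, which include the uniqueness of the flattest minimizer, the following limits hold as $\eps\to0$, for all $\lambda,\mu>0$.
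\begin{enumerate}
\item One minimizer (Theorem \ref{thmA}):
\[
\rho(\lambda,\eps)\longrightarrow 2\big(K_\lambda(f)-\lambda\big).
\]
\item A connected manifold of minimizers (Theorem \ref{thmB}):
\[
\eps^{-1/2}\rho(\mu\sqrt\eps,\eps)\longrightarrow 2\big(K_\mu(W-W_*)-\mu\big),
\]
where \eqref{K} is now computed on the Riemannian manifold $\M$.
\item Finitely many minimizers $x_0,\dots,x_N$, with $x_0$ the flattest (Theorem \ref{thmC}):
\[
\eps^{-1}\rho(\mu\eps,\eps)\longrightarrow 2\Big(\min_{i\ge1}\frac{W(x_i)-W_*}{S(x_i,x_0)}-\mu\Big)_+,
\]
where $S$ is the Agmon distance, defined by the length element $\sqrt{2f}\,|\mathrm dx|$.
\end{enumerate}
Each limit is positive when $\lambda$, respectively $\mu$, is small enough, whatever local minima $f$ has outside $\M$.

\subsection*{Contributions}
\begin{itemize}
\item \textbf{A probabilistic meaning for Assumption (B):} For one non-degenerate minimizer, it is equivalent to a log-Sobolev inequality that is uniform in small noise, and the optimal constants match. Away from the minimizer, $f$ need only be continuous.
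\item \textbf{A second global optimization:} On a manifold of minimizers, the noise generates a new copy of the control problem, which minimizes $W$ globally. The resulting rate $\sqrt\eps$ has the best order possible for any discount. Langevin dynamics achieves at most order $\eps$.
\item \textbf{Removal of a defect without loss:} A log-Sobolev inequality with a bounded defect, together with a Gaussian blow-up limit, gives the tight inequality with asymptotically the same constant (Proposition \ref{tight}). This serves in all three regimes.
\end{itemize}

\subsection*{Related Work}
The deterministic method is developed in \cite{BK,HKK0,HKK}. The diffusion \eqref{HJB} was proposed for global optimization by Bardi and Kouhkouh \cite{BK}, and a finite-horizon relative is studied in \cite{LLTT}.

The closest earlier result is due to Chewi and Stromme \cite{CS}. For the Gibbs measures of a fixed $C^2$ potential on $\R^n$ with a unique minimizer, under a growth condition on its Laplacian, they show that the rescaled log-Sobolev constant converges to the PL constant. Theorem \ref{thmA} is modelled on their statement, and we follow their plan of proving a defective inequality first. Their theorem does not apply here, because our potential depends on $\eps$ and has a non-smooth limit. The lack of smoothness is essential, since a non-constant $C^1$ function on a torus violates the PL inequality at its maximum. A mean-field counterpart of \cite{CS} is proved in \cite{DGR}, and Poincar\'e inequalities for Gibbs measures with a manifold of minimizers in \cite{GHS}.

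The density of $\pi$ is the square of a Schr\"odinger ground state. The passage from lower bounds on a ground state to defective log-Sobolev inequalities goes back to Rosen \cite{Ro} and Davies and Simon \cite{DS}. Perturbative bounds for the tight constant were obtained by Gross \cite{Gr} and used for quantum optimization in \cite{He}. Proposition \ref{tight} adapts the compactness alternative of Rothaus \cite{Rot} to a sequence of measures.

The role of $W$ is classical in spectral theory. It is the zero-point energy in the harmonic approximation \cite{Si}, and its minima on a manifold are the mini-wells of Helffer and Sj\"ostrand \cite{HS}. The selection of the flattest isolated well by vanishing viscosity is proved in \cite{AIPS}, and joint limits in discount and viscosity for isolated wells are studied by Mitake, Ni and Tran \cite{MNT}. We claim no novelty for this selection. What is new is the asymptotic log-Sobolev constant, which is a global quantity and is not determined by the harmonic approximation. For comparison, stochastic gradient descent with label noise performs a \emph{local} descent of $\tr D^2f$ along a manifold of minimizers \cite{LWA}.

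\subsection*{Organization}
\textbf{Section \ref{sec:pre}} rewrites \eqref{LSI} by means of the equation and collects the tools. \textbf{Sections \ref{sec:one}}, \textbf{\ref{sec:man}} and \textbf{\ref{sec:fin}} treat the three geometries. \textbf{Section \ref{sec:con}} draws consequences for optimization, and \textbf{Section \ref{sec:end}} lists the cases left open. \textbf{Appendices \ref{app:tight}} and \textbf{\ref{app:exp}} contain two deferred proofs.

\section{From optimal stabilization to log-Sobolev inequalities}\label{sec:pre}

The case of one minimizer will later be applied on $\M$, so we allow a general state space.
\begin{enumerate}[label=\textbf{(H0)}]
\item\label{H0} $\X$ is a closed connected Riemannian manifold of dimension $n$, and $f:\X\to\R$ is continuous and non-constant, with $\min f=0$. Moreover $f\le Cd^2$, where $d:=\dist(\cdot,\M)$.
\end{enumerate}
The letters $c,C$ denote positive constants independent of $\eps$, and $\eps$ is always small. Integrals with no measure indicated are taken with respect to volume. Set
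\[
\cH[v]:=\lambda v-\eps\Delta v+\tfrac12|Dv|^2-f .
\]
We use the following standard facts \cite{FlS,GT}. The equation $\cH[u]=0$ has a unique solution, which lies in $W^{2,p}$ for every $p<\infty$. It obeys the comparison principle with $C^2$ sub- and supersolutions on open subsets of $\X$. In particular $0\le\lambda u\le\max f$. For fixed $\lambda$, $u_{\lambda,\eps}\to u_\lambda$ uniformly as $\eps\to0$.

\subsection{Preliminaries}
Let $\psi=Z^{-1/2}e^{-u/2\eps}$. Throughout the paper, $g$ and $\phi$ are related by $\phi=g\psi$.

\begin{proposition}
For every $g\in H^1(\X)$,
\begin{equation}\label{energy}
\cE(g)=4\eps\int|D\phi|^2+\frac2\eps\int(f-\lambda u)\phi^2 .
\end{equation}
If $\int\phi^2=1$, then
\begin{equation}\label{entropy}
\Ent_\pi(g^2)=\int\phi^2\log\phi^2+\frac1\eps\int u\phi^2+\log Z .
\end{equation}
\end{proposition}

\begin{proof}
The equation for $u$ is equivalent to
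\begin{equation}\label{schr}
2\eps^2\Delta\psi=(f-\lambda u)\psi .
\end{equation}
Integration by parts gives $\int|Dg|^2\psi^2=\int|D\phi|^2+\int\phi^2\Delta\psi/\psi$, which proves \eqref{energy}. Identity \eqref{entropy} follows from $\log g^2=\log\phi^2-\log\psi^2$.
\end{proof}

The connection with Assumption (B) is now visible: the potential term of $\cE(g)-2(K-\lambda)\Ent_\pi(g^2)$ is $\frac2\eps\int(f-Ku)\phi^2$.

\begin{lemma}\label{apriori}
Let Assumption \ref{H0} hold. With constants independent of $\lambda$,
\[
|Du|\le C\qquad\text{and}\qquad\lambda\min u\le C\eps .
\]
If $\lambda u\le C\eps$ on $\X$, then $|Du|\le C(d+\sqrt\eps)$. If $f$ is smooth and $\lambda$ is fixed, then $|D^2u|\le C/\eps$.
\end{lemma}

\begin{proof}
Suppose that $|\Delta\psi|\le C\ell^{-2}\psi$ on a small ball $B(x,\ell)$. Harnack's inequality and interior $W^{2,p}$ estimates \cite{GT} give $|D\psi(x)|\le C\psi(x)/\ell$, that is, $|Du(x)|\le C\eps/\ell$. By \eqref{schr} we may always take $\ell=\eps$. If $\lambda u\le C\eps$, we may take $\ell=\eps/(d(x)+\sqrt\eps)$. For smooth $f$ and fixed $\lambda$, the function $f-\lambda u$ is uniformly Lipschitz, and Schauder estimates at scale $\eps$ give $|D^2\psi|\le C\psi/\eps^2$. Hence $|D^2u|\le C/\eps$.

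Finally, let $\phi$ be an $L^2$-normalized bump function of radius $\sqrt\eps$ centered at a point of $\M$. By \eqref{energy},
\begin{equation}\label{bump}
0\le\cE(g)\le C-\frac{2\lambda}{\eps}\min u\le C .
\end{equation}
This gives the bound on $\lambda\min u$.
\end{proof}

The next lemma turns local subsolutions into global lower bounds.

\begin{lemma}\label{flatten}
Let Assumption \ref{H0} hold, let $\lambda$ stay bounded as $\eps\to0$, and let $O$ be a fixed small open neighborhood of $\M$. Suppose that $v=v_\eps\in C^2(\overline O)$ satisfies
\[
|Dv|+|\Delta v|\le C\ \text{ and }\ \cH[v]\le-cd^3\ \text{ in }O,\qquad v\ge c\ \text{ on }\partial O,\qquad\max_\M|v|\to0 .
\]
Then there is $s>0$ such that, for small $\eps$, $u\ge\min(v,s)$ in $O$ and $u\ge s$ outside $O$. In particular, $u\ge v$ on a fixed neighborhood of $\M$.
\end{lemma}

\begin{proof}
Choose $s$ with $2s<c$ and $2\lambda s<\min_{\X\setminus O}f$. Take a smooth $\beta$ with $0\le\beta'\le1$, equal to the identity on $(-\infty,s]$ and constant on $[2s,\infty)$. Extend $\beta(v)$ by this constant outside $O$. The result is a subsolution outside $O$ and where $v<s$. Where $v\ge s$, the distance $d$ is bounded below, so $\cH[\beta(v)]\le\cH[v]+C\eps<0$. By comparison, $u\ge\beta(v)$.
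\end{proof}

Define $p>2$ by $\frac12-\frac1p=\frac1{3n}$. We use the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|\phi\|_p\le C\|\phi\|_{H^1}^{1/3}\|\phi\|_2^{2/3}
\end{equation}
on $\X$ and on $\R^n$. If $\int\phi^2=1$ and $\omega>0$, Jensen's inequality gives
\begin{equation}\label{jensen}
\int\phi^2\log(\omega\phi^2)\le\frac{p}{p-2}\log\big(\omega^{1-2/p}\|\phi\|_p^2\big).
\end{equation}
Together they yield
\begin{equation}\label{iso}
\int\phi^2\log(\eps^{n/2}\phi^2)\le\frac n2\log\Big(1+\eps\int|D\phi|^2\Big)+C .
\end{equation}

\subsection{Removing a bounded defect}
The usual way to remove a defect, by means of a Poincar\'e inequality, worsens the constant. The following statement avoids this loss. We write $\sigma_{\min}$ for the smallest eigenvalue of a symmetric matrix.

\begin{proposition}\label{tight}
Let $\pi_j$ be probability measures on $\X$ with positive continuous densities, and let $\cD_j(g)=\kappa_j\int|Dg|^2\dd\pi_j$ with $\kappa_j>0$. Let $\gamma$ be the Gaussian probability measure on $\R^n$ proportional to $e^{-\langle\Sigma\xi,\xi\rangle/2}\dd\xi$, and let $0<\theta\le2\sigma_{\min}(\Sigma)$. Assume that:
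\begin{enumerate}[label=(\roman*)]
\item $\theta\Ent_{\pi_j}(g^2)\le\cD_j(g)+C\int g^2\dd\pi_j$ for all $j$ and all $g\in H^1(\X)$.
\item For each $j$ there are local coordinates $\xi$ on $\X$, whose ranges eventually contain every ball of $\R^n$. In these coordinates, uniformly on every ball, the density of $\pi_j$ converges to that of $\gamma$ and $\kappa_j|Dg|^2\ge(4-o(1))|D_\xi g|^2$.
\end{enumerate}
Then the best constants $\rho_j$ in $\rho_j\Ent_{\pi_j}(g^2)\le\cD_j(g)$ satisfy $\liminf\rho_j\ge\theta$.
\end{proposition}

This is proved in Appendix \ref{app:tight}.

\section{One minimizer: the deterministic rate survives}\label{sec:one}

\begin{enumerate}[label=\textbf{(H1)}]
\item\label{H1} $\M=\{x_*\}$, and $f(x)=\frac12\langle Ax,x\rangle+o(|x|^2)$ in normal coordinates at $x_*$, with $A$ positive definite.
\end{enumerate}
In this section $\lambda>0$ is fixed.

\subsection{A Riccati expansion of the value function}
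Let $P$ be the positive definite solution of $P^2+\lambda P=A$. Set $q(x)=\frac12\langle Px,x\rangle$ and $b=\tr P/\lambda$. The next lemma is a local, viscous version of the Riccati formula in \cite[Lemma 4.2]{HKK}.

\begin{lemma}\label{riccati}
Let Assumptions \ref{H0} and \ref{H1} hold. Then, as $\eps\to0$:
\begin{enumerate}[label=(\alph*)]
\item $\eps^{-1}u(\sqrt\eps\,\xi)\to q(\xi)+b$ locally uniformly;
\item $u\ge cd^2-C\eps$ on $\X$;
\item for each $0<K<K_\lambda(f)$, we have $Ku\le f+C\eps$ on $\X$.
\end{enumerate}
Moreover, $K_\lambda(f)-\lambda\le\sigma_{\min}(P)$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and let $v_\pm=(1\pm\delta)(q+\eps b)\pm\delta\eps$. As $x\to0$, we have $\lambda q+\frac12|Dq|^2=f+o(|x|^2)$ and $\Delta q=\lambda b+o(1)$. Hence, on a small ball $O$ independent of $\eps$,
\[
\pm\cH[v_\pm]\ge c\delta(|x|^2+\eps).
\]
Choose $\Lambda$ with $\Lambda q^2\ge\max f/\lambda$ on $\partial O$. Adding $\Lambda q^2$ to $v_+$ increases the function and the norm of its gradient, and changes $\eps\Delta v_+$ by $O(\Lambda\eps|x|^2)$. So $v_++\Lambda q^2$ is a supersolution for small $\eps$, and it dominates $u$ in $O$. Lemma \ref{flatten} applies to $v_-$. After renaming $\delta$, we conclude that for every $\delta>0$ there is a ball around $x_*$ on which
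\[
|u-q-\eps b|\le\delta(q+\eps)\qquad\text{for all small }\eps .
\]
This proves (a), and letting $\eps\to0$ gives $|u_\lambda-q|\le\delta q$ on the same ball. Outside it, $u_\lambda$ is bounded below, so $u/u_\lambda\to1$ uniformly. We obtain (b), as well as $u\le\frac{1+\delta}{1-\delta}u_\lambda+C\eps$ on $\X$, which gives (c). Finally, $f/u_\lambda\to\lambda+\sigma_{\min}(P)$ as $x\to0$ along a lowest eigenvector of $P$.
\end{proof}

\subsection{The limiting rate}

\begin{theorem}\label{thmA}
Let Assumptions \ref{H0} and \ref{H1} hold. For every $\lambda>0$,
\[
\lim_{\eps\to0}\rho(\lambda,\eps)=2\big(K_\lambda(f)-\lambda\big).
\]
The limit is positive for all sufficiently small $\lambda$.
\end{theorem}

\begin{proof}
By Lemma \ref{riccati}(a),(b) and dominated convergence, $\eps^{-n/2}Z$ has a positive limit. In the coordinates $x=\sqrt\eps\,\xi$, the density of $\pi$ therefore converges locally uniformly to the Gaussian with $\Sigma=P$.

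\emph{Step 1. (Upper bound.)} Fix a smooth $\phi$ with $\int\phi^2=1$. By \eqref{energy} and \eqref{entropy},
\[
\eps\cE(g)\to2\int(f-\lambda u_\lambda)\phi^2,\qquad\eps\Ent_\pi(g^2)\to\int u_\lambda\phi^2 .
\]
Concentrating $\phi$ at an arbitrary point $x\ne x_*$ gives $\limsup\rho\le2(K_\lambda(f)-\lambda)$.

\emph{Step 2. (Lower bound.)} We may assume $K_\lambda(f)>\lambda$. Let $\lambda<K<K_\lambda(f)$ and $\theta=2(K-\lambda)$. If $\int\phi^2=1$, then
\[
\cE(g)-\theta\Ent_\pi(g^2)=4\eps\int|D\phi|^2-\theta\int\phi^2\log(Z\phi^2)+\frac2\eps\int(f-Ku)\phi^2\ge-C,
\]
by \eqref{iso} and Lemma \ref{riccati}(c). Since $\theta\le2\sigma_{\min}(P)$, Proposition \ref{tight} gives $\liminf\rho\ge\theta$. Now let $K\uparrow K_\lambda(f)$.

\emph{Step 3. (Positivity.)} Moving from $x$ to $x_*$ along a geodesic, at distance $d(x)e^{-t}$ at time $t$, shows that $u_\lambda\le Cd^2$ uniformly in $\lambda$. Since $f\ge cd^2$, the constant $K_\lambda(f)$ has a positive lower bound independent of $\lambda$.
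\end{proof}

\section{A manifold of minimizers: a second control problem}\label{sec:man}

\subsection{A speed limit}
Assumption (B) allows many minimizers. The conclusion of Theorem \ref{thmA} fails as soon as there are two.

\begin{proposition}\label{limit}
Let Assumption \ref{H0} hold and let $\M$ contain two distinct points. Then $\sup_{\lambda>0}\rho(\lambda,\eps)\le C\sqrt\eps$.
\end{proposition}

\begin{proof}
By Herbst's argument \cite{BGL}, \eqref{LSI} implies $\pi(F\ge\int F\dd\pi+s)\le e^{-\rho s^2/4\eps}$ for $s>0$ and $1$-Lipschitz $F$. Let $z,z'\in\M$ be at distance $\ell\ge4\sqrt\eps$, and take $F=\pm\dist(\cdot,z)$ and $s=\ell/4$. Then one of the balls $B(z,\sqrt\eps)$, $B(z',\sqrt\eps)$ has measure at most $e^{-\rho\ell^2/64\eps}$. For the bump function in \eqref{bump} supported in that ball, Jensen's inequality gives $\Ent_\pi(g^2)\ge\rho\ell^2/64\eps$. Hence $\rho^2\ell^2/64\eps\le\cE(g)\le C$.
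\end{proof}

\subsection{A two-scale expansion of the value function}
We now show that this order is attained under the following assumption.
\begin{enumerate}[label=\textbf{(H2)}]
\item\label{H2} $\X=\mathbb T^n$, and $\M$ is a smooth closed connected submanifold of dimension $k$, with $1\le k<n$. The function $f$ is smooth near $\M$, and $\ker D^2f(z)=T_z\M$ for $z\in\M$. The sharpness $W$ attains its minimum $W_*$ at a single point $z_*\in\M$, where its Hessian is positive definite.
\end{enumerate}
Fix $\mu>0$ and put
\[
h=\sqrt\eps,\qquad\lambda=\mu h,\qquad\bar u=u-hW_*/\mu .
\]
The matrix $P(z)=\sqrt{D^2f(z)}$ is smooth on $\M$, because its rank is constant. So $W-W_*$ is smooth and satisfies \ref{H0} and \ref{H1} on $\M$. Let $w$ solve
\begin{equation}\label{reduced}
\mu w-h\Delta_\M w+\tfrac12|Dw|^2=W-W_*\qquad\text{on }\M,
\end{equation}
and let $w_\mu$ be its limit as $h\to0$. This is \eqref{HJB} with discount $\mu$ and noise $h$, so Lemma \ref{riccati} applies to $w$. Its Riccati matrix is the positive solution $Q$ of $Q^2+\mu Q=D^2W(z_*)$.

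In a thin tube $T=\{d<r\}$, write $x=z+y$, where $z=\Pi(x)$ is the nearest point of $\M$. In this section $q(x)=\frac12\langle P(z)y,y\rangle$. Functions on $\M$ are extended to $T$ by composition with $\Pi$, and their gradients then lie in $T_z\M$. Taylor's formula gives
\begin{equation}\label{taylor}
\begin{gathered}
Dq=Py+O(d^2),\qquad f=\tfrac12|Py|^2+O(d^3),\\
\Delta q=W+O(d),\qquad\dive(Py)=W+O(d).
\end{gathered}
\end{equation}
Near $z_*$ we identify $z$ with its normal coordinates in $\R^k$, and $y$ with its components in a smooth orthonormal normal frame. We write $P_*$ for the restriction of $P(z_*)$ to the normal space.

\begin{proposition}\label{expansion}
Let Assumptions \ref{H0} and \ref{H2} hold, and let $T$ be thin enough. Then, as $h\to0$:
\begin{enumerate}[label=(\roman*)]
\item $|\bar u-q-hw|\le C(d^3+h^2)$ in $T$, and $c\le\bar u\le C$ outside $T$;
\item $h^{-2}\bar u(\sqrt h\,\zeta,h\eta)\to\frac12\langle Q\zeta,\zeta\rangle+\frac12\langle P_*\eta,\eta\rangle+\mathrm{const}$, locally uniformly in $(\zeta,\eta)\in\R^k\times\R^{n-k}$.
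\end{enumerate}
\end{proposition}

This is proved in Appendix \ref{app:exp}. In particular $\bar u/h\to w_\mu$ uniformly on $\M$, and the limit is the deterministic value function for minimizing $W$ over $\M$.

\subsection{The limiting rate}

\begin{theorem}\label{thmB}
Let Assumptions \ref{H0} and \ref{H2} hold. For every $\mu>0$,
\[
\lim_{\eps\to0}\frac{\rho(\mu\sqrt\eps,\eps)}{\sqrt\eps}=2(K_*-\mu),\qquad\text{where}\quad K_*=K_\mu(W-W_*)=\inf_{\M\setminus\{z_*\}}\frac{W-W_*}{w_\mu}.
\]
The limit is positive for all sufficiently small $\mu$.
\end{theorem}

\begin{proof}
Positivity follows from Theorem \ref{thmA} on $\M$. Put $\omega=h^{n-k/2}$ and $\bar Z=\int e^{-\bar u/h^2}$. By Proposition \ref{expansion}(i) and Lemma \ref{riccati}(b),
\[
h^{-2}\bar u\ge c\,h^{-2}d^2+c\,h^{-1}\dist(z,z_*)^2-C\qquad\text{in }T,
\]
and $h^{-2}\bar u\ge ch^{-2}$ outside $T$. By Proposition \ref{expansion}(ii) and dominated convergence, $\bar Z/\omega$ has a positive limit. In the coordinates $(\zeta,\eta)$, the density of $\pi$ converges locally uniformly to the Gaussian with $\Sigma=\operatorname{diag}(Q,P_*)$.

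\emph{Step 1. (Upper bound.)} Let $\phi$ be the $L^2$-normalization of $\varphi(z)\chi(d)e^{-q/2h^2}$, where $\varphi\ne0$ is smooth on $\M$, and $\chi(d)$ is a cutoff supported in $T$ and equal to $1$ near $\M$. Then $\phi^2\dd x$ converges weakly to a probability measure $\nu$ on $\operatorname{supp}\varphi$. Also $\int d^j\phi^2=O(h^j)$ and $\int\phi^2\log\phi^2=O(|\log h|)$. Integration by parts gives
\[
4h^2\int|D\phi|^2=\int\big(2\Delta q-h^{-2}|Dq|^2\big)\phi^2+O(h^2).
\]
Using \eqref{energy}, \eqref{entropy}, \eqref{taylor} and Proposition \ref{expansion}(i), we obtain
\[
\cE(g)\to2\int(W-W_*-\mu w_\mu)\dd\nu,\qquad h\Ent_\pi(g^2)\to\int w_\mu\dd\nu .
\]
Concentrating $\varphi$ at an arbitrary $z\ne z_*$ gives $\limsup\rho/h\le2(K_*-\mu)$.

\emph{Step 2. (Elimination of the value function.)} We may assume $K_*>\mu$. Let $\mu<K<K_*$ and $\theta=2(K-\mu)$. Extend $W$ by zero outside $T$. Lemma \ref{riccati}(c) gives $Kw\le W-W_*+Ch$ on $\M$. With Proposition \ref{expansion}(i), this yields
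\[
2Kh^{-1}\bar u+2W_*\le2W+C_0h\,(1+h^{-2}d^2)\qquad\text{on }\mathbb T^n .
\]
From now on $\int\phi^2=1$. By \eqref{energy} and \eqref{entropy},
\begin{equation}\label{step2}
\frac{\cE(g)}h-\theta\Ent_\pi(g^2)\ge\frac{\mathcal Q}h-C_0\int\frac{d^2}{h^2}\phi^2-\theta\int\phi^2\log(\omega\phi^2)-C,
\end{equation}
where
\[
\mathcal Q:=4h^2\int|D\phi|^2+\int\big(2h^{-2}f-2W\big)\phi^2 .
\]

\emph{Step 3. (Coercivity of $\mathcal Q$.)} In $T$, split $D\phi=D^\top\phi+D^\perp\phi$ into its components tangent and normal to $\M$ at $z$. Consider the Lipschitz normal field $V=(1-\Lambda d)_+Py$, extended by zero. For a large fixed $\Lambda$, \eqref{taylor} gives
\[
2f-|V|^2\ge cd^3,\qquad\dive V\ge W-Cd\qquad\text{a.e. on }\mathbb T^n .
\]
Expanding $\int_T|2hD^\perp\phi+h^{-1}V\phi|^2\ge0$ and integrating by parts, we find
\begin{equation}\label{square}
4h^2\int_T|D^\perp\phi|^2\ge\int\big(2\dive V-h^{-2}|V|^2\big)\phi^2 .
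\end{equation}
Since $ch^{-2}d^3-Cd\ge-C'h$, this gives the first of the two bounds
\[
\mathcal Q\ge4h^2\int_T|D^\top\phi|^2-Ch,\qquad\mathcal Q\ge\int\Big(4h^2|D\phi|^2+c\frac{d^2}{h^2}\phi^2\Big)-C .
\]
The second follows from $f\ge cd^2$. Average them with weights $1-\Lambda'h$ and $\Lambda'h$, for a large fixed $\Lambda'$. The result is
\begin{equation}\label{step3}
\frac{\mathcal Q}h\ge\mathcal N+C_0\int\frac{d^2}{h^2}\phi^2-C,
\end{equation}
where
\[
\mathcal N:=1+h\int_T|D^\top\phi|^2+\int\Big(h^2|D\phi|^2+\frac{d^2}{h^2}\phi^2\Big).
\]

\emph{Step 4. (An anisotropic Sobolev inequality.)} We claim that
\begin{equation}\label{aniso}
\omega^{1-2/p}\|\phi\|_p^2\le C\mathcal N .
\end{equation}
Take a finite partition of unity $(\chi_i)_{i\ge1}$ on $\M$, subordinate to charts that carry orthonormal normal frames. Take also a cutoff $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Write $\phi=\phi_0+\sum_{i\ge1}\phi_i$, with $\phi_i=\chi_i(z)\chi(d/\sqrt h)\phi$.

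In the coordinates $(z,y)$ over each chart, $|\partial_z\phi|\le C(|D^\top\phi|+d|D\phi|)$ and $|\partial_y\phi|\le|D\phi|$. Since $d\le\sqrt h$ on the support of $\phi_i$,
\[
\int\big(h|\partial_z\phi_i|^2+h^2|\partial_y\phi_i|^2+\phi_i^2\big)\le C\mathcal N .
\]
Applying \eqref{GN} to $\sqrt\omega\,\phi_i(\sqrt h\,\zeta,h\eta)$ gives $\omega^{1-2/p}\|\phi_i\|_p^2\le C\mathcal N$ for $i\ge1$. On the support of $\phi_0$ we have $d\ge\sqrt h/2$. Thus $\|\phi_0\|_2^2\le Ch\mathcal N$ and $\|\phi_0\|_{H^1}^2\le Ch^{-2}\mathcal N$, and \eqref{GN} gives $\|\phi_0\|_p^2\le C\mathcal N$. This proves \eqref{aniso}.

\emph{Step 5. (Lower bound.)} By \eqref{jensen}, \eqref{step2}, \eqref{step3} and \eqref{aniso},
\[
h^{-1}\cE(g)-\theta\Ent_\pi(g^2)\ge\mathcal N-C\log\mathcal N-C\ge-C' .
\]
Apply Proposition \ref{tight} to the form $\cE/h$, in the coordinates $z=\sqrt h\,\zeta$, $y=Lh\eta$, with $L$ fixed. On bounded sets,
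\[
4h|Dg|^2\ge(4-o(1))\big(|D_\zeta g|^2+(L^2h)^{-1}|D_\eta g|^2\big),
\]
so hypothesis (ii) holds with $\Sigma=\operatorname{diag}(Q,L^2P_*)$. For large $L$, Lemma \ref{riccati} gives $2\sigma_{\min}(\Sigma)=2\sigma_{\min}(Q)\ge\theta$. Hence $\liminf\rho/h\ge\theta$, and it remains to let $K\uparrow K_*$.
\end{proof}

\section{Finitely many minimizers: an explicit rate}\label{sec:fin}

\begin{enumerate}[label=\textbf{(H3)}]
\item\label{H3} $\X=\mathbb T^n$ and $\M=\{x_0,\dots,x_N\}$ with $N\ge1$. For each $i$, $f(x_i+x)=\frac12|P_ix|^2+o(|x|^2)$ with $P_i$ symmetric and positive definite. The numbers $W_i=\tr P_i$ satisfy $W_0<W_i$ for $i\ge1$.
\end{enumerate}
We use the representation formula for the eikonal equation \cite{FS}: every viscosity solution of $\frac12|Dv|^2=f$ on $\mathbb T^n$ satisfies
\begin{equation}\label{rep}
v=\min_i\big(v(x_i)+S(\cdot,x_i)\big).
\end{equation}

\begin{theorem}\label{thmC}
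Let Assumptions \ref{H0} and \ref{H3} hold. For every $\mu>0$,
\[
\lim_{\eps\to0}\frac{\rho(\mu\eps,\eps)}{\eps}=2(K_*-\mu)_+,\qquad\text{where}\quad K_*=\min_{i\ge1}\frac{W_i-W_0}{S(x_i,x_0)} .
\]
\end{theorem}

\begin{proof}
Lemma \ref{apriori} gives $u\le C$, and then $|Du|\le C(d+\sqrt\eps)$. It suffices to argue along a sequence for which $u$ converges uniformly. By stability, the limit $v$ solves the eikonal equation. Put $a_i=v(x_i)$ and $S_i=S(x_i,x_0)$.

\emph{Step 1. (The limit $v$; compare \cite{AIPS,MNT}.)} Let $\phi$ be the function $e^{-\langle P_ix,x\rangle/4\eps}$, centered at $x_i$, cut off and normalized. By \eqref{energy} and \eqref{entropy},
\begin{equation}\label{test}
\cE(g)\to2(W_i-\mu a_i),\qquad\eps\Ent_\pi(g^2)\to a_i-\min v .
\end{equation}
In particular $\mu a_i\le W_i$. Conversely, complete the square as in \eqref{square}, with the full gradient and $V=(1-\delta')P_i(x-x_i)$ for small $\delta'$. For every $\delta>0$, this gives a ball $B_i$ around $x_i$ such that, for small $\eps$,
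\begin{equation}\label{well}
\cE(g)\ge2(W_i-\mu a_i-\delta)\int g^2\dd\pi\qquad\text{if }\operatorname{supp}g\subset B_i .
\end{equation}
If $x_i$ is a strict local minimizer of $v$, a fixed cutoff $g$ with small support, equal to $1$ near $x_i$, satisfies $\cE(g)/\int g^2\dd\pi\to0$. Hence $\mu a_i=W_i$. If it is not, \eqref{rep} forces $a_i=a_j+S(x_i,x_j)>a_j$ for some $j\ne i$.

An index with minimal $a_i$ is therefore of the first kind, and $W_i=\mu a_i\le\mu a_0\le W_0$. So $x_0$ is the only global minimizer of $v$, and $\mu a_0=W_0$. By \eqref{rep}, $a_i\le a_0+S_i$ for all $i$.

\emph{Step 2. (Upper bound.)} If $\mu a_i=W_i$ for some $i\ge1$, then $K_*\le\mu$, and \eqref{test} gives $\rho/\eps\to0$. The theorem holds in this case. Otherwise every $i\ge1$ is of the second kind. Following the chain $i\mapsto j$ down to $0$ gives $a_i\ge a_0+S_i$, hence equality. Therefore
\[
0<W_i-\mu a_i=W_i-W_0-\mu S_i\qquad(i\ge1).
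\]
So $K_*>\mu$, and \eqref{test} gives $\limsup\rho/\eps\le2(K_*-\mu)$. We remain in this case.

\emph{Step 3. (The Gaussian limit.)} For $\int\phi^2=1$, \eqref{energy} gives
\begin{equation}\label{rough}
\int\big(\eps|D\phi|^2+\eps^{-1}d^2\phi^2\big)\le C(\cE(g)+1).
\end{equation}
With $g=1$ we get $\int d^2\dd\pi\le C\eps$. Since $\pi$ concentrates at $x_0$, the squares of the functions $\psi_\eps(\xi)=\eps^{n/4}\psi(x_0+\sqrt\eps\,\xi)$, restricted to a period cell centered at $0$, form a tight family. Also $|D\log\psi_\eps|\le C(1+|\xi|)$, so the family is precompact for locally uniform convergence. By \eqref{schr}, each limit is a positive, $L^2$-normalized solution of
\[
-4\Delta\psi_0+|P_0\xi|^2\psi_0=2W_0\psi_0 .
\]
It is thus the ground state of this harmonic oscillator, a multiple of $e^{-\langle P_0\xi,\xi\rangle/4}$. Evaluating at $\xi=0$ gives $Z\le C\eps^{n/2}e^{-u(x_0)/\eps}$.

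\emph{Step 4. (Lower bound.)} Let $0<\theta<2(K_*-\mu)$. Choose $\delta$ and the balls so small that $\theta(u-u(x_0))\le2(W_i-\mu a_i-\delta)$ on $B_i$ for $i\ge1$. Take a smooth partition $\chi_0^2+\dots+\chi_{N+1}^2=1$, where $\chi_i$ is supported in $B_i$ for $i\le N$ and $\chi_{N+1}$ vanishes near $\M$. For $\int\phi^2=1$ we have $\sum_i\cE(\chi_ig)\le\cE(g)+C\eps$. Discard the term $i=0$, use \eqref{well} for $1\le i\le N$, and use \eqref{energy} for $i=N+1$. This gives
\[
\theta\int(1-\chi_0^2)(u-u(x_0))\phi^2\le\cE(g)+C\eps .
\]
On $B_0$ we have $u-u(x_0)\le C(d^2+\eps)$. Combining these bounds with \eqref{entropy}, \eqref{iso}, \eqref{rough} and the bound on $Z$, we obtain
\[
\theta\Ent_\pi(g^2)\le(\eps^{-1}+C)\cE(g)+C .
\]
Apply Proposition \ref{tight} to the form $(\eps^{-1}+C)\cE$, in the coordinates $x=x_0+L\sqrt\eps\,\xi$. Here $\Sigma=L^2P_0$, so $\theta\le2\sigma_{\min}(\Sigma)$ for large $L$. We conclude that $\liminf\rho/\eps\ge\theta$.
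\end{proof}

\section{Connections to stochastic optimization}\label{sec:con}

\subsection{Time needed to find the flattest minimizer}
Set $\alpha=0,\frac12,1$ under Assumptions \ref{H1}, \ref{H2}, \ref{H3} respectively. Let $\bar x$ be the corresponding point $x_*$, $z_*$ or $x_0$.

\begin{corollary}
Let $\lambda=\mu\eps^\alpha$, and suppose that $\rho_*=\lim\eps^{-\alpha}\rho(\lambda,\eps)$ is positive. Let $Y_0$ have a fixed bounded density. If $t_\eps\ge\tau\eps^{-\alpha}\log(1/\eps)$ with $\tau>1/\rho_*$, then $Y_{t_\eps}\to\bar x$ in probability.
\end{corollary}

\begin{proof}
By Lemma \ref{apriori}, the oscillation of $u$ is bounded, so the initial relative entropy is at most $C/\eps$. At time $t_\eps$ it therefore tends to zero, and so does the total variation distance to $\pi$, by Pinsker's inequality. The proofs above show that $\pi$ converges weakly to $\delta_{\bar x}$.
\end{proof}

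Compare this with Langevin dynamics, whose drift is $-Df$. Under \ref{H2}, its invariant measure converges to a measure with full support on $\M$, so a fixed test function shows that its rate is $O(\eps)$. Under \ref{H3}, or in the presence of any spurious well, its rate is exponentially small \cite{HKS}.

\subsection{Examples}
In both examples the objective is placed on a large torus and modified away from its zeros.

\textbullet\ \textit{\underline{Example 1}. A circle of minimizers.}
Let $f=\frac12(2-\cos\vartheta)^2(|x|-1)^2$ near the unit circle, with polar angle $\vartheta\in[-\pi,\pi]$, and let $f$ be continuous and positive elsewhere. Then $W=2-\cos\vartheta$. As $\mu\downarrow0$, $w_\mu$ increases to $w_0=4(1-\cos(\vartheta/2))$, and
\[
\frac{W-W_*}{w_0}=\frac{1+\cos(\vartheta/2)}2 .
\]
The limit in Theorem \ref{thmB} therefore tends to $1$, whereas the Gaussian approximation at $z_*$ would predict $2$. The bottleneck is the antipodal point, where $\pi$ has exponentially small mass.

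\textbullet\ \textit{\underline{Example 2}. Himmelblau's function.}
The test function $(x_1^2+x_2-11)^2+(x_1+x_2^2-7)^2$ used in \cite{HKK} has four global minimizers, with sharpness approximately $14.1$, $15.6$, $17.0$ and $20.0$. The deterministic flow reaches any of them, depending on its starting point. Theorem \ref{thmC} applies, and for $\mu<K_*$ the noisy flow finds the flattest one, $(3,2)$, in time $O(\eps^{-1}\log(1/\eps))$.

\section{Conclusions}\label{sec:end}

The constant in Assumption (B) determines the small-noise rate when there is one non-degenerate minimizer. With more minimizers, the rate is determined by the same kind of ratio, in which sharpness takes the place of the objective. In all three regimes, a suitable discount removes the exponential slowdown of Langevin dynamics.

\subsection*{Limitations and open questions}
The results are asymptotic for a fixed objective, and they do not address the cost of solving \eqref{HJB}. They assume a second-order expansion at the minimizers, and we do not know the limit under two-sided quadratic growth alone. They also exclude ties in $W$, which occur when $f$ has symmetries. If the minimizers of $W$ form a manifold without being forced to by a symmetry, it is natural to ask whether a third control problem appears at a slower scale.

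\appendix

\section{Proof of Proposition \ref{tight}}\label{app:tight}

Suppose that the conclusion fails. Along a subsequence, there are $\theta'<\theta$ and $g_j\ge0$ with
\[
\int g_j^2\dd\pi_j=1,\qquad\cD_j(g_j)<\theta't_j^2,\qquad t_j:=\Ent_{\pi_j}(g_j^2)^{1/2}>0 .
\]
By (i), $t_j^2\le C/(\theta-\theta')$, so we may assume that $t_j\to t\ge0$.

Let $\Theta(s)=s^2\log s^2-s^2+1$. Define $\Theta_\tau(s)=\tau^{-2}\Theta(1+\tau s)$ for $\tau>0$ and $\Theta_0(s)=2s^2$; this is jointly continuous in $(\tau,s)$. For $s>0$ we have $\Theta(s)\ge(s-1)^2$ and $\Theta''(s)=4+4\log s$. Hence, whenever $1+\tau s\ge0$,
\begin{equation}\label{Theta}
s^2\le\Theta_\tau(s)\le2s^2\big(1+\log(1+\tau|s|)\big).
\end{equation}
The functions $v_j=(g_j-1)/t_j$ therefore satisfy
\[
\int\Theta_{t_j}(v_j)\dd\pi_j=1,\qquad\int v_j^2\dd\pi_j\le1,\qquad\cD_j(v_j)\le\theta',\qquad\int(2v_j+t_jv_j^2)\dd\pi_j=0 .
\]

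\emph{Step 1. (Compactness.)} If $0<m=\int v^2\dd\pi_j\le1$, then
\[
\int v^2\log_+v^2\dd\pi_j\le\int v^2\log_+(v^2/m)\dd\pi_j\le\Ent_{\pi_j}(v^2)+m/e .
\]
So (i) implies, for all such $v$,
\begin{equation}\label{logplus}
\theta\int v^2\log_+v^2\dd\pi_j\le\cD_j(v)+C\int v^2\dd\pi_j .
\end{equation}
In particular, the $v_j^2$ are uniformly integrable. By (ii), $v_j$ is bounded in $H^1_{\rm loc}(\R^n)$ in the coordinates $\xi$. Along a subsequence it converges, weakly in $H^1_{\rm loc}$ and almost everywhere, to some $v\in H^1(\gamma)$. Since $\gamma$ has total mass one, the law of $v_j$ under $\pi_j$ converges to that of $v$ under $\gamma$. By uniform integrability, so do the integrals of continuous functions of $v_j$ with at most quadratic growth.

Put $\cD(v)=4\int|Dv|^2\dd\gamma$, and let $v^T=\max(-T,\min(v,T))$. By weak lower semicontinuity on every ball,
\begin{equation}\label{lsc}
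\cD(v^T)\le\liminf_j\cD_j(v_j^T)\qquad\text{for all }T>0 .
\end{equation}

\emph{Step 2. (The part that converges.)} The Gaussian log-Sobolev and Poincar\'e inequalities \cite{BGL} state that $2\sigma_{\min}(\Sigma)\Ent_\gamma(g^2)\le\cD(g)$ and $4\sigma_{\min}(\Sigma)\operatorname{Var}_\gamma(g)\le\cD(g)$. We have $\int(2v+tv^2)\dd\gamma=0$. Apply the first inequality to $1+tv$ if $t>0$, and the second to $v$ if $t=0$. In both cases,
\begin{equation}\label{gauss}
\theta\int\Theta_t(v)\dd\gamma\le\cD(v).
\end{equation}

\emph{Step 3. (The part that escapes.)} Fix $T,\delta>0$ and let $r_j=(|v_j|-T)_+$. Then $\cD_j(r_j)=\cD_j(v_j)-\cD_j(v_j^T)$. By \eqref{Theta} and the boundedness of $t_j$, there is $\Lambda$, depending on $T$ and $\delta$ but not on $j$, such that
\[
\Theta_{t_j}(v_j)\le\min\big(\Theta_{t_j}(v_j),\Lambda\big)+(1+\delta)\,r_j^2\log_+r_j^2 .
\]
Multiply by $\theta$, integrate, and let $j\to\infty$. Using \eqref{gauss} for the first term, and \eqref{logplus} and \eqref{lsc} for the second, we get
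\[
\theta\le\cD(v)+(1+\delta)\Big(\theta'-\cD(v^T)+C\int(|v|-T)_+^2\dd\gamma\Big).
\]
Letting $\delta\to0$ and then $T\to\infty$ gives $\theta\le\theta'$, a contradiction. \qed

\section{Proof of Proposition \ref{expansion}}\label{app:exp}

The function $\bar u$ solves $\bar\cH[\bar u]=0$, where $\bar\cH[v]=\cH[v+hW_*/\mu]=\cH[v]+h^2W_*$. For any $C^2$ function $\varphi$ on an open subset of $\M$, extended by $\Pi$,
\begin{equation}\label{resid}
\begin{aligned}
\bar\cH[q+h\varphi]={}&\mu hq+\big(\tfrac12|Dq|^2-f\big)-h^2(\Delta q-W)+h\,Dq\cdot D\varphi\\
&+h^2\big(\mu\varphi-h\Delta\varphi+\tfrac12|D\varphi|^2-W+W_*\big).
\end{aligned}
\end{equation}
Since $D\varphi$ is tangential and $Py$ is normal, \eqref{taylor} gives
\begin{equation}\label{cross}
|Dq\cdot D\varphi|\le Cd^2|D\varphi| .
\end{equation}
We write $\sigma=d+h$.

\emph{Step 1. (Proof of (i).)} By Lemma \ref{apriori}, $\bar u\le C$ on $\mathbb T^n$, and $|Dw|\le C$ and $|D^2w|\le C/h$ on $\M$. The differential of $\Pi$ is the orthogonal projection onto $T_z\M$ up to $O(d)$. For the extension of $w$, the quantities $|Dw|^2$ and $h\Delta w$ therefore differ from their intrinsic counterparts by $O(\sigma)$. So \eqref{reduced}, \eqref{taylor}, \eqref{resid} and \eqref{cross} give
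\[
|\bar\cH[v_0]|\le C\sigma^3,\qquad v_0:=q+hw .
\]
Let $\Gamma=(q+h^2)^{3/2}+\Lambda'h^2$. In a thin tube and for small $h$,
\[
Dv_0\cdot D\Gamma\ge cd^3,\qquad|\Delta\Gamma|\le C\sigma,\qquad|D\Gamma|^2\le C\sigma^4 .
\]
We can thus fix $\Lambda'$ so large that $\mu h\Gamma-h^2\Delta\Gamma+Dv_0\cdot D\Gamma\ge c\sigma^3$. For every $\Lambda>0$,
\[
\pm\bar\cH[v_0\pm\Lambda\Gamma]\ge(c\Lambda-C)\sigma^3\pm\tfrac12\Lambda^2|D\Gamma|^2 .
\]
Fix $\Lambda$ so large that $c\Lambda-C\ge2$ and that $\Lambda\Gamma\ge\max\bar u$ on the boundary of the tube. By comparison, $\bar u\le v_0+\Lambda\Gamma$ in the tube.

In a thinner tube and for small $h$, we have $\bar\cH[v_0-\Lambda\Gamma]\le-\sigma^3$ and $v_0-\Lambda\Gamma\ge q/2-Ch^2$. Lemma \ref{flatten} applies to $v_0-\Lambda\Gamma+hW_*/\mu$. For every sufficiently thin $T$, it gives $\bar u\ge v_0-\Lambda\Gamma$ in $T$ and $\bar u\ge c$ outside $T$. Since $\Gamma\le C(d^3+h^2)$, this proves (i).

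\emph{Step 2. (A corrector near $z_*$.)} For $L>0$, consider
\[
\Omega=\{|z|<L\sqrt h,\ |y|<h^{2/3}\},\qquad v_1=q+\tfrac h2\langle Qz,z\rangle .
\]
By (i) and Lemma \ref{riccati}(a), $|\bar u-v_1|\le C_1h^2$ on $\overline\Omega$ for small $h$, with $C_1$ independent of $L$. The $O$ and $o$ terms below may depend on $L$. In $\Omega$ the metric tensor is $I+O(\sqrt h)$, and
\[
\Delta=\Delta_z+\Delta_y+O(\sqrt h)D^2+O(1)D .
\]
Apply \eqref{resid} with $\varphi=\frac12\langle Qz,z\rangle$. Its second line is $-h^3\tr Q+O(h^{7/2})$, by the definition of $Q$. In the first line, the last term is $O(\sqrt h\,\sigma^3)$ by \eqref{cross}. In the other three terms we keep the Taylor terms of degree $2$, $3$ and $1$ in $y$ respectively, with coefficients evaluated at $z_*$. This gives
\[
\bar\cH[v_1]=R(y,h)+O(\sqrt h\,\sigma^3),
\]
where $R$ is a homogeneous cubic polynomial in $(y,h)$ that does not depend on $L$.

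Let $\mathcal L=-h^2\Delta_y+\langle P_*y,D_y\rangle$. In the variable $y/h$ this is an Ornstein--Uhlenbeck operator. It maps the polynomials of degree at most $3$ onto those among them with zero Gaussian mean. Hence there are a homogeneous cubic polynomial $G(y,h)$ and a number $\bar R$ such that $\mathcal LG=\bar Rh^3-R$.

\emph{Step 3. (Proof of (ii).)} For $0<\delta\le\mu/5$, set
\[
\Phi_\pm=G\pm\delta\frac{|y|^4}h,\qquad\Psi_\pm=\pm\delta(h|z|^2+\Lambda h^2),\qquad v_\pm=v_1-\frac{\bar Rh^2}{\mu}+\Phi_\pm+\Psi_\pm ,
\]
with a new constant $\Lambda>0$. Let $E=\sigma^4/h$, so that $E\ge\sigma^3\ge h^3$. We have $|D^j\Phi_\pm|\le CE\sigma^{-j}$ for $j\le2$, and $\sigma^2/h\to0$ uniformly in $\Omega$. Therefore
\[
(\mu h-h^2\Delta+Dv_1\cdot D)\Phi_\pm=\mathcal L\Phi_\pm+o(E),\qquad|D\Phi_\pm|^2=o(E).
\]
By \eqref{cross} and the positivity of $Q$,
\[
\pm(\mu h-h^2\Delta+Dv_1\cdot D)\Psi_\pm\ge\delta\mu h^2|z|^2+\delta(\mu\Lambda-2k)h^3-o(E),
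\]
while $|D\Psi_\pm|^2\le5\delta^2h^2|z|^2\le\delta\mu h^2|z|^2$. The terms $R+\mathcal LG-\bar Rh^3$ cancel, and we are left with
\[
\pm\bar\cH[v_\pm]\ge\delta\big(h^{-1}\mathcal L|y|^4+(\mu\Lambda-2k)h^3\big)-o(E).
\]
Since $\mathcal L|y|^4\ge c|y|^4-Ch^4$, we can fix $\Lambda$, independently of $\delta$ and $L$, so that the right-hand side is at least $c\delta E-o(E)$. Thus $v_+$ is a supersolution and $v_-$ is a subsolution in $\Omega$ for small $h$.

On $\overline\Omega$ we have $|\bar u-v_1+\bar Rh^2/\mu-G|\le C_2h^2$, with $C_2$ independent of $L$. On $\partial\Omega$, either $|y|^4/h=h^{5/3}$ or $h|z|^2=L^2h^2$. If $\delta L^2\ge C_2$ and $h$ is small, then $v_-\le\bar u\le v_+$ on $\partial\Omega$, and hence in $\Omega$. For any fixed $r_0\le L$, it follows that
\[
\limsup_{h\to0}\ \sup_{|z|\le r_0\sqrt h,\ |y|\le r_0h}\Big|\frac{\bar u-v_1}{h^2}+\frac{\bar R}\mu\Big|\le\delta(r_0^2+\Lambda).
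\]
Here $\delta$ is arbitrarily small and $L$ is arbitrarily large, so the left-hand side vanishes for every $r_0$. Since $h^{-2}v_1(\sqrt h\,\zeta,h\eta)$ converges locally uniformly to $\frac12\langle Q\zeta,\zeta\rangle+\frac12\langle P_*\eta,\eta\rangle$, this proves (ii). \qed

\end{document}
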